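\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,times}
\usepackage{enumitem,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Dy}{\mathbb{D}}
\newcommand{\T}{^\top}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Mloc}{\mathcal{M}^{\operatorname{loc}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp and Adaptive Minimax Rates for Constrained Covariance Estimation with Adversarial Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

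\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate in Frobenius norm for a Gaussian covariance matrix that lies in a star-shaped set $K\subseteq\R^{n\times n}$ of well-conditioned matrices, when an adversary replaces $k=\eps N$ of the $N$ observations. Put $m=N-2k$ if the mean is known and $m=N-2k-1$ if it is not. Whenever $m\ge1$,
\[
\inf_{\hat\Sigma}\sup_{\mu,\Sigma,\mathcal C}\E\|\hat\Sigma-\Sigma\|_F^2\asymp\Big(\delta^{\star2}\vee\eps^2\log\frac{e}{1-2\eps}\Big)\wedge d^2,
\]
where $d$ is the diameter of $K$, $\mathcal C$ is the adversary, and $\delta^\star$ is given by the local packing number of $K$ through
\[
\delta^\star=\sup\{\delta>0: m\delta^2\le\log\Mloc_K(\delta,c)\}.
\]
This closes the $\log^2(1/\eps)$ gap in a theorem of Ozminkowski, Jiang and Neykov, removes its sample size condition, and extends it from $\eps<1/32$ to the breakdown point. A single estimator attains the rate for all $k$, with optimal deviations at all confidence levels. Its guarantee holds for an arbitrary set of positive semidefinite matrices and scales with the spectral norm of the true matrix, so it also yields the sharp rate over unbounded cones. We deduce matching bounds for row-sparse and sparse multi-spiked models at every sample size.
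\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that $N$ Gaussian vectors in $\R^n$ are drawn, and that an adversary who has seen all of them overwrites $k=\eps N$. We wish to recover the covariance matrix $\Sigma$, which is known to lie in a set $K$. Ozminkowski, Jiang and Neykov \cite{OJN} studied this problem for star-shaped sets whose members have all their eigenvalues in a fixed interval $[c_0,c_1]$. Their main theorem bounds the minimax squared Frobenius error $\mathfrak M$ by
\begin{equation}\label{eq:old}
(\delta^{\star2}\vee\eps^2)\wedge d^2\lesssim\mathfrak M\lesssim\big(\delta^{\star2}\vee\eps^2\log^2(1/\eps)\big)\wedge d^2,
\end{equation}
where $\delta^\star$ is the critical radius of the local entropy of $K$. It assumes $\eps<1/32$, or $\eps<1/64$ if the mean is unknown. It also assumes that $N$ dominates the local entropy at every scale. For matrices with rows in an $\ell_q$ ball, they meet this requirement by taking $N\gtrsim n^2$.

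We find the order of $\mathfrak M$ for all $n$, $N$ and $k$ (Theorem \ref{thm:main}). In the range of \cite{OJN} it is the left side of \eqref{eq:old}. In general the sample size must be replaced by $N-2k$ and the term $\eps^2$ by $\eps^2\log(e/(1-2\eps))$. An unknown mean costs one further observation, whatever the dimension.

We also remove both eigenvalue bounds from the upper bound. For every set $K$ of positive semidefinite matrices we construct an estimator whose error is governed by the spectral norm of the true $\Sigma$ (Theorem \ref{thm:upper}). It is not told this norm, the number of outliers or the confidence level. It is minimax, up to absolute constants, over unbounded cones such as the set of all sparse covariance matrices (Theorem \ref{thm:cone}).

\subsection{Related Literature}

\subsubsection{Mean estimation}
Local entropy gives the minimax rate for a Gaussian mean in a convex set \cite{Ney} and, under corruption bounded away from $1/2$, in a star-shaped set \cite{PrN}. Peng and Neykov \cite{PeN} treat all $k<N/2$ for known isotropic noise. The quantities $N-2k$ and $\eps^2\log(e/(1-2\eps))$ appear in their rate, and Theorem \ref{thm:main} is its counterpart for covariance matrices. Hammami \cite{Ham} considers known anisotropic noise. Our lower bounds adapt the posterior symmetrization and maximal coupling arguments of \cite{PeN}, the latter in the form given in \cite{Ham}. The main new work is in the upper bound. The test used in \cite{PrN,PeN} is a majority vote that relies on the symmetry of the noise. Quadratic forms in the data are skewed, and here their centering and scale are unknown as well.

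\subsubsection{Covariance estimation}
In spectral norm, an error linear in small $\eps$ was obtained by Chen, Gao and Ren \cite{CGR18} under Huber contamination and by Minasyan and Zhivotovskiy \cite{MZ} under adversarial corruption. Scheff\'e tournaments give such an error in total variation for general models \cite{CGR16}. Between nearby, well-conditioned, centered Gaussians, total variation is comparable to Frobenius distance \cite{DMR}. So for small $\eps$ and small $\delta^\star$ it was to be expected that the logarithm in \eqref{eq:old} can be dropped. Total variation saturates, however, at large Frobenius distances and between singular matrices. Large distances are unavoidable in high dimension, where $\delta^\star\gg1$, and near breakdown.

Several ideas in our construction have earlier sources. Bahmani \cite{Bah} used characteristic functions as bounded statistics for robust mean estimation. Comparing two explanations of the data on the observations they share is the resilience argument of \cite{SCV}. Selecting the candidate with the smallest unrefuted radius follows Birg\'e \cite{Bir} and Lepski \cite{Lep}; see \cite{JOR} for adaptation to the corruption level.

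\subsubsection{Relevant results from the uncorrupted regime}
Ma and Wu \cite{MW} found the rate over a spectral norm ball for all sample sizes. For rows in an $\ell_q$ ball, Bickel and Levina \cite{BL} analyzed thresholding, and Cai and Zhou \cite{CZ} proved matching lower bounds under conditions relating sparsity, dimension and sample size. Cai, Ma and Wu \cite{CMW} found the rate for the principal subspace in the sparse spiked model. Multi-spiked models under corruption are listed as future work in \cite{OJN}.

\subsection{Notation and Definitions}

We write $\|A\|$ for the Frobenius norm, $\langle A,B\rangle$ for its inner product, and $\|A\|_2$ for the spectral norm. Balls $B(A,\delta)$ are closed Frobenius balls. A set is $\rho$-separated if its distinct points are at distance at least $\rho$. The identity matrix is $\Id$, and $d_H$ counts the positions at which two samples differ. Throughout, $K$ is a nonempty set of positive semidefinite $n\times n$ matrices with diameter $d$, and
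\[
c_1=\sup_{S\in K}\|S\|_2\in[0,\infty],\qquad K_\lambda=\{S\in K:\|S\|_2\le\lambda\}.
\]
Fix any $c\ge2$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $c$, except in the abstract and in \eqref{eq:old}, where they also depend on $c_0$ and $c_1$.

\begin{definition}[Local entropy and critical radius]
Let $\Mloc_K(\delta,c)$ be the largest size of a $\delta/c$-separated subset of $B(S,\delta)\cap K$, over all $S\in K$. For $v\ge0$, and with $\sup\emptyset=0$, put
\[
\delta_K(v)=\sup\{\delta>0:\delta^2\le v\log\Mloc_K(\delta,c)\}.
\]
\end{definition}

The critical radius is nondecreasing in $K$ and in $v$. It is finite by the volume bound $\Mloc_K(\delta,c)\le(1+2c)^{n^2}$.

\begin{definition}[Star-shaped sets]
The set $K$ is star-shaped with center $\Sigma_0$ if it contains the segment from $\Sigma_0$ to each of its points.
\end{definition}

The first two claims of the next lemma are from \cite{PrN}.

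\begin{lemma}\label{lem:star}
Let $K$ be bounded and star-shaped. Then $\Mloc_K(\delta,c)$ is nonincreasing in $\delta$, and $K$ contains a segment of length $d/3$. Moreover, for $b\ge1$,
\[
\delta_K(bv)^2\le b\,\delta_K(v)^2,\qquad \sqrt v\wedge(d/3)\le\delta_K(v)\le cd.
\]
\end{lemma}
\begin{proof}
Contracting a local packing toward the center proves monotonicity. The triangle inequality gives a point at distance at least $d/3$ from the center. If $\delta$ is in the set defining $\delta_K(bv)$, then by monotonicity $\delta/\sqrt b$ is in the set defining $\delta_K(v)$. For $\delta\le d/3$ the segment gives $\Mloc_K(\delta,c)\ge3>e$. For $\delta>cd$ we have $\Mloc_K(\delta,c)=1$.
\end{proof}

\begin{lemma}\label{lem:changec}
Let $K$ be arbitrary, $v>0$, and $c'=2^J$ with $J\in\mathbb N$. If $\delta>c'\delta_K(v)$, then $\log\Mloc_K(\delta,c')\le2\delta^2/v$.
\end{lemma}
\begin{proof}
For $S\in K$, the open balls of radius $\rho/2$ around a maximal $\rho/c$-separated subset of $B(S,\rho)\cap K$ cover that set. Apply this with $\rho=2^{-j}\delta$ for $j=0,\dots,J$. It follows that $B(S,\delta)\cap K$ is covered by at most $\prod_j\Mloc_K(2^{-j}\delta,c)$ open balls of radius $\delta/(2c')$. Each holds at most one point of a $\delta/c'$-separated set. Since $2^{-j}\delta>\delta_K(v)$, the logarithm of the $j$th factor is at most $4^{-j}\delta^2/v$.
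\end{proof}

\subsection{Problem Set-Up}

\paragraph*{Conditions}
\begin{enumerate}[label=(\arabic*)]
\item The clean sample $\tilde X$ consists of $N$ independent $N(\mu,\Sigma)$ vectors with $\Sigma\in K$. Either $\mu=0$ is known, and we set $\iota=0$, or $\mu\in\R^n$ is unknown and arbitrary, and we set $\iota=1$.
\item We observe $X=\mathcal C(\tilde X)$ with $d_H(X,\tilde X)\le k$. The adversary $\mathcal C$ may randomize, and knows $\mu$, $\Sigma$ and the estimator.
\item The set $K$ is star-shaped with a center $\Sigma_0\succeq c_0\Id$, where $c_0>0$, and $c_1<\infty$.
\end{enumerate}
Conditions (1) and (2) are always in force. Condition (3) is not used in Section \ref{sec:upper}. It is weaker than the assumption of \cite{OJN}, because only the center must be nonsingular. We put
\[
\eps=\frac kN,\qquad m=N-2k-\iota,\qquad \ell=\log\frac{e}{1-2\eps}\quad(\text{for }2k<N).
\]
Note that $N-2k\le2m$ whenever $m\ge1$.

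\begin{definition}[Minimax error]
With suprema over all $\mu,\Sigma,\mathcal C$ permitted by (1) and (2), let
\[
\mathfrak M=\inf_{\hat\Sigma}\sup\E\|\hat\Sigma(X)-\Sigma\|^2,\qquad
\mathfrak P(x)=\inf_{\hat\Sigma}\sup\Prob(\|\hat\Sigma(X)-\Sigma\|\ge x).
\]
The minimax quantile is $\mathfrak M_t=\inf\{x^2:x>0,\ \mathfrak P(x)\le e^{-t}\}$. The estimators in these infima may depend on $k$.
\end{definition}

\subsection{Organization}
Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:upper} constructs the estimator and bounds its error. Section \ref{sec:rate} combines the two, and Section \ref{sec:examples} computes the rate in two models. The longer proofs are in the appendices.

\section{Lower Bound}\label{sec:lower}

Assume Condition (3) in this section. All our lower bounds come from the following observation.

\begin{lemma}[Coupling]\label{lem:glue}
Let $(\mu,\Sigma,Z)$ and $(\mu',\Sigma',Z')$ be random triples on one probability space, with parameters permitted by Condition (1). Suppose that $Z\sim N(\mu,\Sigma)^{\otimes N}$ given $(\mu,\Sigma)$, and likewise for the second triple. Then
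\[
\mathfrak P(\rho/2)\ge\tfrac12\Prob\big(\|\Sigma-\Sigma'\|\ge\rho,\ d_H(Z,Z')\le2k\big).
\]
\end{lemma}
\begin{proof}
When $d_H(Z,Z')\le2k$, form $Z^\circ$ from $Z$ by copying $Z'$ at the first $k$ positions where they differ, or at all of them if there are fewer. Then $Z^\circ$ is within Hamming distance $k$ of both samples. An adversary who holds either triple can simulate the other from its conditional law. It releases $Z^\circ$ when this is defined, and the clean sample otherwise. On the stated event, $\hat\Sigma(Z^\circ)$ is at distance at least $\rho/2$ from $\Sigma$ or from $\Sigma'$.
\end{proof}

The next three lemmas are proved in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:two}
If $m\ge1$ and $t>0$, then
\[
\mathfrak P\Big(\frac{c_0}4\sqrt{\frac tm}\wedge\frac d{12}\Big)\ge\frac{e^{-t}}4,\qquad
\mathfrak P\Big(\frac{c_0}4\eps\sqrt\ell\wedge\frac d{12}\Big)\ge\frac14.
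\]
\end{lemma}

\begin{lemma}\label{lem:fano}
If $m\ge1$, then $\mathfrak P\big(\delta_K(c_0^2/m)/(24c)\big)\ge1/11$.
\end{lemma}

\begin{lemma}\label{lem:break}
If $m\le0$, then $\mathfrak P(x)\ge1/2$ for all $x<d/2$.
\end{lemma}

\section{Upper Bound}\label{sec:upper}

In this section $K$ is arbitrary and $N\ge1+\iota$. The estimator examines claims of the form ``the observations in $I$ are clean, and $\Sigma$ is within $r$ of $S$''. We specify checks on such claims with two properties. Any two claims that pass have nearby centers, whatever the data. A correct claim with the desired radius passes with high probability. It then suffices to report the claim of smallest radius that passes.

\subsection{Algorithm}

We use two statistics. For $G\subseteq[N]$ with $g=|G|-\iota\ge1$, let
\[
W_G=\frac1g\sum_{i\in G}(X_i-\iota\bar X_G)(X_i-\iota\bar X_G)\T,
\]
where $\bar X_G$ is the average over $G$. The letter $g$ always denotes $|G|-\iota$. Write $\tilde W_G$ for the same matrix computed from $\tilde X$. For fixed $G$, it is distributed as the average of $g$ independent copies of $YY\T$ with $Y\sim N(0,\Sigma)$.

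The second statistic is bounded. If $\iota=0$, put $N'=N$ and $Y_i=X_i$. If $\iota=1$, put $N'=\lfloor N/2\rfloor$ and $Y_i=(X_{2i}-X_{2i-1})/\sqrt2$. In both cases $N'\ge N/3$, and $(Y_i)_{i\le N'}$ differs from an i.i.d.\ $N(0,\Sigma)$ sample in at most $k$ positions.

\begin{definition}[Sine statistic]\label{def:sine}
For distinct matrices $0\preceq U,V\preceq\lambda\Id$, let
\[
D=\|V-U\|,\qquad A=\frac{V-U}D,\qquad \bar U=\frac{U+V}2,\qquad\theta=\frac1{30(\lambda+D)}.
\]
With $f(y)=\sin(\theta\langle A,yy\T-\bar U\rangle)$, define
\[
T^\lambda_{U,V}=\frac1{N'}\sum_{i=1}^{N'}f(Y_i)-\E_{Y\sim N(0,\bar U)}f(Y).
\]
Exchanging $U$ and $V$ changes the sign of $f$, so $T^\lambda_{V,U}=-T^\lambda_{U,V}$.
\end{definition}

Next we discretize $K$. Let $\Dy=\{2^j:j\in\mathbb Z\}$ and $a=2^{100}$; we do not optimize constants. For $S\ne0$ define $\sigma(S)\in\Dy$ by $\sigma(S)/2<\|S\|_2\le\sigma(S)$. Fix a countable set $K^\circ\subseteq K\setminus\{0\}$ that contains a dense subset of $\{S\in K\setminus\{0\}:\sigma(S)=\sigma\}$ for each $\sigma\in\Dy$. For $\lambda,\delta\in\Dy$ with $K_\lambda\ne\emptyset$, fix a maximal $\delta/a^2$-separated subset $\mathcal N_{\lambda,\delta}$ of $K_\lambda$ and a nearest-point map $\pi_{\lambda,\delta}:K_\lambda\to\mathcal N_{\lambda,\delta}$. Put
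\[
H_{\lambda,\delta}=1+\log\Mloc_{K_\lambda}(4\delta,4a^2).
\]
Call the pair $(\lambda,\delta)$ \emph{close} if
\begin{equation}\label{eq:close}
a^4\lambda\sqrt{H_{\lambda,\delta}/N}\le\delta\le a\lambda.
\end{equation}
Finally, fix for each $U\in K$ a unit eigenvector $w_U$ for its largest eigenvalue.

\begin{definition}[Certificates]\label{def:cert}
A \emph{certificate} is a triple $(S,I,r)$ with center $S\in K^\circ$, index set $I\subseteq[N]$ and radius $r\in\Dy$. We compute $\eps,m,\ell$ from the budget $k=N-|I|$, require $m\ge1$, and write $\sigma=\sigma(S)$. The \emph{levels} of the certificate are the pairs $(\lambda,\delta)\in\Dy^2$ with
\[
\delta\ge r,\qquad\sigma\le\lambda\le\Lambda(\delta)\coloneqq(2\sigma+4\delta)\wedge2c_1.
\]
At a given level put $U=\pi_{\lambda,\delta}(S)$ and $H=H_{\lambda,\delta}$. A \emph{rival} is a point $V\in\mathcal N_{\lambda,\delta}$ with $\delta/2\le\|U-V\|\le3\delta$. There are at most $e^H$ rivals. The certificate is \emph{valid} if
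\begin{equation}\label{eq:adm}
\delta^2\ge a^8\sigma^2\Big(\frac{H_{\sigma,\delta}}m+\eps^2(\ell\wedge n)\Big)\quad\text{for all }\delta\in\Dy\text{ with }\delta\ge r,
\end{equation}
and the following hold at every level and for every rival $V$.
\begin{enumerate}[label=(C\arabic*)]
\item $\|W_G-U\|<\|W_G-V\|$ for all $G\subseteq I$ such that $g\ge m/2$ and
\begin{equation}\label{eq:far}
\delta^2\ge a\lambda^2\Big(\log\frac{eN}g+\frac Hg\Big).
\end{equation}
\item If the level is close and $\lambda\le a\sigma$, then $T^\lambda_{U,V}<0$.
\item If the level is close and $\lambda>a\sigma$, then $w_V\T W_Gw_V<\lambda/\sqrt a$ for all $G\subseteq I$ with $g\ge N/8$.
\item If the level is close and $\lambda=\sigma$, then $w_U\T W_Gw_U\ge\lambda/\sqrt a$ for all $G\subseteq I$ with $g\ge N/8$.
\end{enumerate}
\end{definition}

Check (C1) separates matrices whose distance is large compared with their spectral norms. Among the remaining pairs, (C2) separates those with comparable spectral norms, and (C3) and (C4) together separate the others.

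\begin{lemma}[Valid certificates agree]\label{lem:agree}
For any data, two valid certificates $(S,I,r)$ and $(S',I',r')$ satisfy $\|S-S'\|<r\vee r'$.
\end{lemma}
\begin{proof}
Suppose not, and choose $\delta\in\Dy$ with $\delta\le\|S-S'\|<2\delta$. The radii are dyadic, so $\delta\ge r\vee r'$. Primes refer to the second certificate. We may assume $\sigma\le\sigma'$, and we set $\lambda=\sigma'$. Since $\lambda<2\|S'\|_2\le(2\sigma+4\delta)\wedge2c_1$, the pair $(\lambda,\delta)$ is a level of both certificates. The points $U=\pi_{\lambda,\delta}(S)$ and $V=\pi_{\lambda,\delta}(S')$ lie within $\delta/a^2$ of $S$ and $S'$. Hence $V$ is a rival for the first certificate and $U$ is a rival for the second.

Let $G=I\cap I'$. Then $g\ge N-k-k'-\iota=(m+m')/2$. If \eqref{eq:far} held, the two instances of (C1) would contradict each other, so it fails. Now $g\ge m'/2\ge(N-2k')/4$, which gives $\log(eN/g)\le3\ell'$. By \eqref{eq:adm} for the second certificate,
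\[
\delta^2<a\lambda^2\Big(3\ell'+\frac{2H}{m'}\Big)\le3a\lambda^2\ell'+2a^{-7}\delta^2.
\]
Also $\delta^2\le\|S-S'\|^2\le n\lambda^2$. Therefore $\delta^2\le4a\lambda^2(\ell'\wedge n)$. Comparing this with \eqref{eq:adm} again yields $a^8\eps'^2\le4a$, so $\eps'\le1/4$. It follows that $g\ge N/8$, that $\ell'\le2$, and that $\delta\le a\lambda$. The left inequality in \eqref{eq:close} also follows from \eqref{eq:adm}, since $m'\le N$. Thus the level is close.

If $\lambda\le a\sigma$, then (C2) gives both $T^\lambda_{U,V}<0$ and $T^\lambda_{V,U}<0$, which is impossible. If $\lambda>a\sigma$, then (C3) for the first certificate gives $w_V\T W_Gw_V<\lambda/\sqrt a$, and (C4) for the second gives the opposite inequality.
\end{proof}

\begin{algorithm}[htbp]
\caption{Smallest valid certificate}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The data $X$, the set $K$, the value of $\iota$, and a fixed enumeration of the certificates.
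\STATE If $0\in K$ and more than $(N+\iota)/2$ observations equal one vector (the zero vector when $\iota=0$), return $0$.
\STATE If no certificate is valid, return a fixed element of $K$.
\STATE If the radii of the valid certificates have a minimum, return the center of the first valid certificate that attains it.
\STATE Otherwise let $S_j$ be the center of the first valid certificate of radius at most $2^{-j}$, and return $\lim_jS_j$.
\end{algorithmic}
\end{algorithm}

Let $\hat\Sigma$ be the output of Algorithm \ref{alg}. The limit in step 4 exists by Lemma \ref{lem:agree}. There are countably many certificates, each valid on a Borel set, so $\hat\Sigma$ is measurable. It takes values in the closure of $K$. Unless the algorithm stops at step 1, Lemma \ref{lem:agree} gives
\begin{equation}\label{eq:key}
\|\hat\Sigma-S\|\le r\quad\text{for every valid certificate }(S,I,r).
\end{equation}

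\subsection{Estimation error bounds}

We first bound the error of a single comparison. In the next two lemmas $U,V,\lambda,D,\theta$ are as in Definition \ref{def:sine}, and the true covariance satisfies $\|\Sigma\|_2\le\sigma\le\lambda$ and $\|\Sigma-U\|\le D/8$.

\begin{lemma}[Subset test error rate]\label{lem:subset}
For fixed $G$,
\[
\Prob\big(\|\tilde W_G-V\|\le\|\tilde W_G-U\|\big)\le\exp\Big(-\frac{gD^2}{128\sigma\lambda}\Big).
\]
\end{lemma}

The exponent is quadratic in $D$ even for large $D$, because the direction $(V-U)/D$ has spectral norm at most $\lambda/D$. This is why we need no sample size condition.

\begin{lemma}[Sine test error rate]\label{lem:sine}
Suppose $\eps\le\theta D/48$. With probability at least $1-\exp(-N\theta^2D^2/384)$, every $X$ with $d_H(X,\tilde X)\le k$ has $T^\lambda_{U,V}<0$.
\end{lemma}

For small $\eps$, a separation $D$ of order $\lambda\eps$ is therefore enough. This is what removes the logarithm in \eqref{eq:old}. A union bound over levels and rivals gives the next lemma. All three lemmas are proved in Appendix \ref{app:upper}.

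\begin{lemma}[A correct certificate is valid]\label{lem:valid}
Let $\Sigma\in K\setminus\{0\}$, $\sigma=\sigma(\Sigma)$, $m\ge1$ and $t>0$. Suppose that $r\in\Dy$ satisfies \eqref{eq:adm} and
\begin{equation}\label{eq:conf}
mr^2\ge a^4(t+2)\sigma\Lambda(r).
\end{equation}
Fix $S\in K^\circ$ with $\sigma(S)=\sigma$ and $\|S-\Sigma\|\le r/a^2$. With probability at least $1-e^{-t}$, the certificate $(S,I,r)$ is valid for every $I$ of size $N-k$ and every $X$ that agrees with $\tilde X$ on $I$.
\end{lemma}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for every nonempty set $K$ of positive semidefinite matrices. Let $\hat\Sigma$ be the estimator of Algorithm \ref{alg}, which depends only on $K$, $N$ and $\iota$. Let $\Sigma\in K$, $\omega=\|\Sigma\|_2$, $t\ge1$, and let $k$ be such that $m\ge1$. With probability at least $1-e^{-t}$, every $X$ with $d_H(X,\tilde X)\le k$ satisfies
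\begin{equation}\label{eq:tail}
\|\hat\Sigma-\Sigma\|^2\le C\bigg[\delta_{K_{2\omega}}\Big(\frac{C\omega^2}m\Big)^2+\omega^2\eps^2(\ell\wedge n)+\frac{\omega t}m\min\Big\{c_1,\ \omega+\frac{\omega t}m\Big\}\bigg].
\end{equation}
Consequently, for every adversary,
\begin{equation}\label{eq:mean}
\E\|\hat\Sigma-\Sigma\|^2\lesssim\delta_{K_{2\omega}}\Big(\frac{C\omega^2}m\Big)^2+\omega^2\eps^2(\ell\wedge n)+\frac{\omega^2}m.
\end{equation}
\end{theorem}
\begin{proof}
Since $m\ge1$, we have $k+\iota<(N+\iota)/2<N-k$. If $\Sigma=0$, at least $N-k$ observations equal $\mu$, and step 1 returns $0$. Suppose $\Sigma\ne0$. The clean observations are then almost surely distinct and nonzero. Step 1 counts at most $k+\iota$ observations and does not apply.

Let $\sigma=\sigma(\Sigma)<2\omega$ and $v=2^8a^8\sigma^2/m$. For $\delta>a^2\delta_{K_\sigma}(v)$, Lemma \ref{lem:changec} gives $H_{\sigma,\delta}\le1+32\delta^2/v$. Equivalently, $a^8\sigma^2H_{\sigma,\delta}/m\le a^8\sigma^2/m+\delta^2/8$. Hence \eqref{eq:adm} holds as soon as
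\[
r>a^2\delta_{K_\sigma}(v)\qquad\text{and}\qquad r^2\ge2a^8\sigma^2\big(1/m+\eps^2(\ell\wedge n)\big).
\]
Because $t+2\le3t$, condition \eqref{eq:conf} holds if $r^2\ge6a^4\sigma c_1t/m$. It also holds if both $r^2\ge12a^4\sigma^2t/m$ and $r\ge24a^4\sigma t/m$. As $\omega\le c_1$, the last term in the bracket of \eqref{eq:tail} is at least $\omega^2/m$. So for large enough $C$, some $r\in\Dy$ satisfies \eqref{eq:adm} and \eqref{eq:conf} and has $4r^2$ at most the right side of \eqref{eq:tail}.

Apply Lemma \ref{lem:valid}, taking for $I$ any $N-k$ unaltered positions. By \eqref{eq:key}, $\|\hat\Sigma-\Sigma\|\le r+r/a^2\le2r$. This proves \eqref{eq:tail}, and integration over $t$ gives \eqref{eq:mean}.
\end{proof}

\section{Combined minimax rate}\label{sec:rate}

\begin{theorem}\label{thm:main}
Assume Conditions (1)--(3). If $m\le0$, then $\mathfrak M\asymp d^2$. If $m\ge1$, define
\[
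R(\sigma)=\Big(\delta_K(\sigma^2/m)^2\vee\sigma^2\eps^2\log\frac e{1-2\eps}\Big)\wedge d^2,\qquad
R_t(\sigma)=R(\sigma)\vee\Big(\frac{\sigma^2t}m\wedge d^2\Big).
\]
Then
\[
R(c_0)\lesssim\mathfrak M\lesssim R(c_1),\qquad R_t(c_0)\lesssim\mathfrak M_t\lesssim R_t(c_1)\quad\text{for all }t\ge3.
\]
Moreover $R(c_1)\le(c_1/c_0)^2R(c_0)$, and likewise for $R_t$. Algorithm \ref{alg} attains the upper bounds simultaneously for all $k$ and $t$.
\end{theorem}

\begin{remark}
For fixed $c_0,c_1$ and $\eps$ bounded away from $1/2$, the theorem and Lemma \ref{lem:star} give $\mathfrak M\asymp(\delta_K(1/N)^2\vee\eps^2)\wedge d^2$ whenever $m\ge1$, with constants depending on those bounds. This is the left side of \eqref{eq:old}.
\end{remark}

\begin{proof}
\textbf{Upper bound.} The error of $\hat\Sigma$ never exceeds $d$. For $m\ge1$, apply Theorem \ref{thm:upper} with $\omega\le c_1$ and $K_{2\omega}\subseteq K$. Lemma \ref{lem:star} gives $\delta_K(Cc_1^2/m)\lesssim\delta_K(c_1^2/m)$ and $(c_1^2/m)\wedge d^2\le9\delta_K(c_1^2/m)^2$. Both upper bounds follow. The same lemma compares $R(c_1)$ with $R(c_0)$.

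\textbf{Lower bound.} By Markov's inequality, $\mathfrak M\ge x^2\mathfrak P(x)$. For $m\le0$ use Lemma \ref{lem:break}. For $m\ge1$, Lemma \ref{lem:fano} and the second part of Lemma \ref{lem:two} give an $x$ with $x^2\gtrsim R(c_0)$ and $\mathfrak P(x)\ge1/11>e^{-3}$. Thus both $\mathfrak M$ and $\mathfrak M_t$ are $\gtrsim R(c_0)$. Finally, apply the first part of Lemma \ref{lem:two} with $t-2\ge t/3$ in place of $t$. Since $e^{2-t}/4>e^{-t}$, it gives $\mathfrak M_t\gtrsim(c_0^2t/m)\wedge d^2$.
\end{proof}

Constraints such as sparsity, bandedness and Toeplitz structure define cones. These are unbounded and contain singular matrices, so the error has to be measured relative to the size of $\Sigma$.

\begin{theorem}\label{thm:cone}
Suppose that $\alpha S+\beta\Id\in K$ for all $S\in K$ and $\alpha,\beta\ge0$. Let $K_1=\{S\in K:\|S\|_2\le1\}$. If $m\ge1$, then
\[
\inf_{\hat\Sigma}\ \sup_{\Sigma\in K\setminus\{0\}}\ \sup_{\mu,\mathcal C}\frac{\E\|\hat\Sigma-\Sigma\|^2}{\|\Sigma\|_2^2}\asymp\delta_{K_1}(1/m)^2\vee\eps^2\Big(\log\frac e{1-2\eps}\wedge n\Big).
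\]
Algorithm \ref{alg} attains this rate simultaneously for all such $k$.
\end{theorem}
\begin{proof}
The set $K_1$ is star-shaped with center $\Id$. It contains $0$, so its diameter is $\sqrt n$. Since $K_{2\omega}=2\omega K_1$, Lemma \ref{lem:star} gives
\[
\delta_{K_{2\omega}}(C\omega^2/m)=2\omega\,\delta_{K_1}\big(C/(4m)\big)\lesssim\omega\,\delta_{K_1}(1/m),\qquad 1/m\le9\delta_{K_1}(1/m)^2.
\]
The upper bound now follows from \eqref{eq:mean}. For the lower bound, apply Theorem \ref{thm:main} to $K_1$ with $c_0=c_1=1$. Its proof uses only matrices with $\Id/2\preceq\Sigma\preceq\Id$ (see Appendix \ref{app:lower}), for which normalizing can only increase the loss. It remains to note that $\delta_{K_1}(1/m)\le c\sqrt n$ and $(\eps^2\ell)\wedge n\ge\eps^2(\ell\wedge n)$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $m\ge1$ and $c$ is a sufficiently large absolute constant, so all implied constants are absolute. The proofs are in Appendix \ref{app:ex}.

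\subsection{Covariance matrices with rows in an $\ell_q$ ball}

For $0\le q<2$ and $s\ge1$, and with $0^0=0$, let
\[
\mathcal U_q(s)=\Big\{0\preceq\Sigma\preceq\Id:\max_i\sum_{j\ne i}|\Sigma_{ij}|^q\le s\Big\}.
\]

\begin{corollary}\label{cor:lq}
Put $\tau_j=\sqrt{\log(en/j)/m}$. Let $j_\star$ be the largest $j\in[n]$ with $j\tau_j^q\le s$, or $j_\star=1$ if there is none. For $K=\mathcal U_q(s)$,
\[
\mathfrak M\asymp\Big(\frac{nj_\star\log(en/j_\star)}m\vee\eps^2\log\frac e{1-2\eps}\Big)\wedge n.
\]
\end{corollary}

The definition of $j_\star$ implies
\[
j_\star\tau_{j_\star}^2\wedge1\le s\Big(\frac{\log(en)}m\Big)^{1-q/2}\wedge\frac nm.
\]
After rescaling by $c_1$, we therefore recover the upper bound of \cite{OJN} for the uniformity class, without the factor $\log^2(1/\eps)$ and without the condition $N\gtrsim n^2$.

For an integer $s\le n$, the set $\mathcal U_0(s)$ equals $K_1$ for the cone $K$ of covariance matrices with at most $s$ nonzero off-diagonal entries per row. Combining Theorem \ref{thm:cone} with the critical radius computed in the proof of the corollary, the optimal bound over this cone is
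\[
\E\|\hat\Sigma-\Sigma\|^2\lesssim\|\Sigma\|_2^2\bigg[\Big(\frac{ns\log(en/s)}m\wedge n\Big)+\eps^2(\ell\wedge n)\bigg].
\]

\subsection{Sparse multi-spiked covariance model}

For integers $1\le p\le s\le n$ and $0<\kappa\le1$, let $\mathcal S(p,s,\kappa)$ consist of the matrices $\Id+B$ such that $0\preceq B\preceq\kappa\Id$, the rank of $B$ is at most $p$, and $B$ has at most $s$ nonzero rows.

\begin{corollary}\label{cor:spike}
For $K=\mathcal S(p,s,\kappa)$,
\[
\mathfrak M\asymp\Big(\frac{sp+s\log(en/s)}m\vee\eps^2\log\frac e{1-2\eps}\Big)\wedge p\kappa^2.
\]
\end{corollary}

\begin{remark}\label{rem:center}
Local entropy alone cannot determine the rate when the center is singular. The set $\{xx\T:\|x\|_2\le1\}$ is a translate of $\mathcal S(1,n,1)$ and has the same local entropy. For $k=\iota=0$, the sample covariance has risk at most $2/N$ over the former set, while the minimax risk over the latter is of order $(n/N)\wedge1$.
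\end{remark}

\section{Conclusions and Future Work}

The minimax Frobenius error over a well-conditioned star-shaped set is determined, for every sample size and corruption budget, by the local entropy at sample size $N-2k-\iota$, the term $\eps^2\log(e/(1-2\eps))$ and the diameter. Adapting to the budget, the confidence level and the scale of $\Sigma$ costs only a constant factor. Like the estimator of \cite{OJN}, ours is not computationally efficient, and its constants are far from practical. The bounds in Theorem \ref{thm:main} can differ by a factor $(c_1/c_0)^2$, and Remark \ref{rem:center} shows that ill-conditioned sets require a finer measure of complexity. It would also be interesting to know the sharp rate for non-Gaussian data.

\appendix

\section{Proofs for Section \ref{sec:lower} (lower bound)}\label{app:lower}

Let $K'=(K+\Sigma_0)/2\subseteq K$. Its members are $\succeq(c_0/2)\Id$, and it contains a segment of length $d/6$. Write $P_S=N(0,S)$. For $S,S'\in K'$,
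\begin{equation}\label{eq:kl}
\KL(P_S\|P_{S'})+\KL(P_{S'}\|P_S)=\tfrac12\|S^{-1/2}(S-S')S'^{-1/2}\|^2\le\frac2{c_0^2}\|S-S'\|^2.
\end{equation}
We use Fano's inequality and the Bretagnolle--Huber inequality $\TV^2\le1-e^{-\KL}$, which implies $1-\TV\ge e^{-\KL}/2$; see \cite[Chapter 2]{Tsy}. The means are zero in the first two proofs.

\begin{proof}[Proof of Lemma \ref{lem:two}]
Choose $\Sigma,\Sigma'\in K'$ at distance $\rho=\frac{c_0}2\sqrt{t/m}\wedge\frac d6$. By \eqref{eq:kl} and $N-2k\le2m$, the divergence between the two laws of the first $N-2k$ observations is at most $t$. These blocks can therefore be coupled to agree with probability at least $e^{-t}/2$. Lemma \ref{lem:glue} gives the first claim.

For the second, take $\rho=\frac{c_0}2\eps\sqrt\ell\wedge\frac d6$. With $x=2\eps$,
\[
\ell=1+\sum_{i\ge1}\frac{x^i}i\le3\sum_{j\ge0}\frac{x^{2j}}{j+1},\qquad\text{so}\qquad\eps^2\ell\le-\log(1-x^2).
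\]
Hence $\KL(P_\Sigma\|P_{\Sigma'})\le-\log(1-x^2)$ and $\TV(P_\Sigma,P_{\Sigma'})\le2k/N$. Couple the $N$ pairs of observations maximally and independently. Then $d_H(Z,Z')$ is stochastically dominated by $\operatorname{Bin}(N,2k/N)$. An integer mean of a binomial law is also its median \cite{KB}, so $\Prob(d_H(Z,Z')\le2k)\ge1/2$. Apply Lemma \ref{lem:glue}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fano}]
We may assume $\delta_K(c_0^2/m)>0$. Choose $\delta\ge\delta_K(c_0^2/m)/2$ such that $M=\Mloc_K(\delta,c)$ satisfies $m\delta^2\le c_0^2\log M$. If $M\le3$, then $\delta\le2c_0/\sqrt m$ and $\delta\le cd$. Lemma \ref{lem:two} with $t=1$ then gives $\mathfrak P(\delta/(12c))\ge1/(4e)>1/11$.

Let $M\ge4$. Contract a local packing of size $M$ toward $\Sigma_0$ by the factor $1/4$. This gives $\delta/(4c)$-separated points $\Sigma_1,\dots,\Sigma_M\in K'$, all within $\delta/4$ of some $S\in K'$. Draw $J$ uniformly from $[M]$, and then a block $Z^0$ of $N-2k$ observations from $P_{\Sigma_J}$. By \eqref{eq:kl}, the mutual information between $J$ and $Z^0$ is at most
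\[
(N-2k)\max_j\KL(P_{\Sigma_j}\|P_S)\le\frac{m\delta^2}{4c_0^2}\le\frac14\log M.
\]
As in \cite{PeN}, draw $J'$ from the posterior law of $J$ given $Z^0$, conditionally independently of $J$. Then $(J',Z^0)$ has the same law as $(J,Z^0)$. Fano's inequality gives
\[
\Prob(J'\ne J)\ge1-\frac14-\frac{\log2}{\log M}\ge\frac14.
\]
Extend $Z^0$ to $Z$ with $2k$ fresh draws from $P_{\Sigma_J}$, and to $Z'$ with $2k$ fresh draws from $P_{\Sigma_{J'}}$. Lemma \ref{lem:glue} gives $\mathfrak P(\delta/(8c))\ge1/8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:break}]
Fix $\Sigma,\Sigma'\in K$ at distance at least $2x$. If $2k\ge N$, every coupling has $d_H(Z,Z')\le2k$. The remaining case is $\iota=1$ and $N=2k+1$. Draw $\mu\sim N(0,c_1\Id-\Sigma)$ and $\mu'\sim N(0,c_1\Id-\Sigma')$. The first observation has marginal law $N(0,c_1\Id)$ in both models, so the triples can be coupled with $Z_1=Z_1'$. Again $d_H(Z,Z')\le2k$, and Lemma \ref{lem:glue} applies.
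\end{proof}

\section{Proofs for Section \ref{sec:upper} (upper bound)}\label{app:upper}

\subsection{Preliminaries}

For $|u|\le1/4$ we have $\log\E e^{u(\chi_1^2-1)}=-u-\frac12\log(1-2u)\le2u^2$. Let $A\neq0$ be symmetric and $\|\Sigma\|_2\le\sigma$. Diagonalizing $\Sigma^{1/2}A\Sigma^{1/2}$ shows that
\[
\log\E e^{ug\langle A,\tilde W_G-\Sigma\rangle}\le2gu^2\sigma^2\|A\|^2\qquad\text{for }0\le u\le\frac1{4\sigma\|A\|_2}.
\]
For $x>0$, the choice $u=\frac x{4\sigma^2\|A\|^2}\wedge\frac1{4\sigma\|A\|_2}$ gives
\begin{equation}\label{eq:hw}
\Prob(\langle A,\tilde W_G-\Sigma\rangle\ge x)\le\exp\Big(-\frac g8\min\Big\{\frac{x^2}{\sigma^2\|A\|^2},\frac x{\sigma\|A\|_2}\Big\}\Big).
\end{equation}
We also use the Chernoff bounds
\begin{equation}\label{eq:chi}
\begin{aligned}
\Prob(\chi_g^2\ge gx)&\le2^{g/2}e^{-gx/4}\le e^{-gx/8}&&(x\ge3),\\
\Prob(\chi_g^2\le gx)&\le(ex)^{g/2}&&(0<x<1).
\end{aligned}
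\end{equation}

\subsection{Proofs of Lemmas \ref{lem:subset} and \ref{lem:sine}}

\begin{proof}[Proof of Lemma \ref{lem:subset}]
With $A=(V-U)/D$, the event is $\langle A,\tilde W_G-U\rangle\ge D/2$. It implies $\langle A,\tilde W_G-\Sigma\rangle\ge D/4$. Since $-\lambda\Id\preceq V-U\preceq\lambda\Id$, we have $\|A\|_2\le\lambda/D$. For $x=D/4$, the minimum in \eqref{eq:hw} is therefore at least $D^2/(16\sigma\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sine}]
Put $\Delta=\Sigma-\bar U$. Then $\|\Delta\|\le5D/8$ and $\langle A,\Delta\rangle\le-3D/8$. For $u\in[0,1]$ let $S_u=\bar U+u\Delta$, so that $0\preceq S_u\preceq\lambda\Id$, and define
\[
\phi(u)=\E_{Y\sim N(0,S_u)}\exp\big(i\theta\langle A,YY\T-\bar U\rangle\big).
\]
If $\nu_j$ are the eigenvalues of $S_u^{1/2}AS_u^{1/2}$, then $\E e^{i\theta Y\T AY}=\prod_j(1-2i\theta\nu_j)^{-1/2}$. As $2\theta|\nu_j|\le2\theta\lambda\le1/15$, we may expand the logarithms:
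\[
\phi(u)=\exp\Big(-i\theta\langle A,\bar U\rangle+\sum_{j\ge1}\frac{(2i\theta)^j}{2j}\tr\big((AS_u)^j\big)\Big).
\]
Differentiation gives
\[
\phi'(u)=i\theta\phi(u)\big(\langle A,\Delta\rangle+\xi_u\big),\qquad
\xi_u=\sum_{j\ge1}(2i\theta)^j\tr\big((AS_u)^jA\Delta\big).
\]
Since $\|A\|_2\le\|A\|=1$, we have $\|(AS_u)^jA\|\le\lambda^j$, and hence $|\xi_u|\le\|\Delta\|/14$. The variable $\langle A,YY\T-\bar U\rangle$ has mean at most $\|\Delta\|$ in absolute value and variance at most $2\lambda^2$. Thus $|\phi(u)-1|\le\theta(\|\Delta\|+\sqrt2\lambda)\le1/21$. Together with $|\phi(u)|\le1$, this yields
\[
|\phi'(u)-i\theta\langle A,\Delta\rangle|\le\theta\|\Delta\|\Big(\frac1{21}+\frac1{14}\Big)\le\frac{\theta\|\Delta\|}8.
\]
Let $\tilde T$ be the statistic $T^\lambda_{U,V}$ computed from the clean data. Integrating over $u$,
\[
\E\tilde T=\operatorname{Im}\big(\phi(1)-\phi(0)\big)\le\theta\Big(-\frac{3D}8+\frac{5D}{64}\Big)\le-\frac{\theta D}4.
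\]
As $|f|\le1$ and $N'\ge N/3$, Hoeffding's inequality gives
\[
\Prob(\tilde T\ge-\theta D/8)\le e^{-N'\theta^2D^2/128}\le e^{-N\theta^2D^2/384}.
\]
Corruption changes the statistic by at most $2k/N'\le6\eps\le\theta D/8$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:valid}}

For $G\subseteq I$ we have $W_G=\tilde W_G$. It is therefore enough to verify (C1), (C3) and (C4) for $\tilde W_G$ and all $G\subseteq[N]$ of the stated sizes, and (C2) for all corrupted samples. These events depend only on the clean data.

Fix a level $(\lambda,\delta)$ and put $z=m\delta^2/(\sigma\lambda)$. For each rival $V$, the distance $D=\|U-V\|$ lies in $[\delta/2,3\delta]$, and $\|\Sigma-U\|\le2\delta/a^2\le D/8$. We show that each check fails at this level with probability at most $e^{-z/a^4}$.

\medskip\noindent\textbf{Check (C1).} Fix an integer $g\ge m/2$ satisfying \eqref{eq:far}, and let $z_g=g\delta^2/(\sigma\lambda)$. Then $z_g\ge z/2$. Since $\sigma\le\lambda$, we also have $z_g\ge a(g\log(eN/g)+H)$. There are at most $(eN/g)^{2g}$ sets of size $g+\iota$. By Lemma \ref{lem:subset}, the probability that the check fails for one of these sets and some rival is at most
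\[
\exp\Big(H+2g\log\frac{eN}g-\frac{z_g}{512}\Big)\le e^{-g}e^{-z_g/1024}\le e^{-g}e^{-z/2048}.
\]
The sum over $g\ge1$ is at most $e^{-z/2048}$.

\medskip\noindent\textbf{Check (C2).} Here $\delta\le a\lambda$, so $\lambda+D\le4a\lambda$ and $\theta D\ge\delta/(240a\lambda)$. By \eqref{eq:adm} and $\lambda\le a\sigma$,
\[
\eps\le\frac\delta{a^4\sigma}\le\frac\delta{a^3\lambda}\le\frac{\theta D}{48}.
\]
By \eqref{eq:close}, $H\le N\delta^2/(a^8\lambda^2)$. Lemma \ref{lem:sine} bounds the failure probability by
\[
\exp\Big(H-\frac{2N\delta^2}{a^3\lambda^2}\Big)\le\exp\Big(-\frac{N\delta^2}{a^3\lambda^2}\Big)\le e^{-z/a^4}.
\]

\medskip\noindent\textbf{Check (C3).} Put $x=\lambda/(\sqrt a\,\sigma)\ge\sqrt a$. By \eqref{eq:close}, $H\le N$ and $z\le a^{5/2}Nx$. The variable $w_V\T\tilde W_Gw_V$ is distributed as $(w_V\T\Sigma w_V)\chi_g^2/g$, and $w_V\T\Sigma w_V\le\sigma$. By \eqref{eq:chi} and $g\ge N/8$, the failure probability is at most
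\[
e^H2^Ne^{-Nx/64}\le e^{-Nx/128}\le e^{-z/a^4}.
\]

\medskip\noindent\textbf{Check (C4).} Now $\lambda=\sigma$ and $\delta\le a\lambda$. Hence $z\le a^2N$ and
\[
w_U\T\Sigma w_U\ge\|U\|_2-\|\Sigma-U\|\ge\|\Sigma\|_2-2\|\Sigma-U\|\ge\frac\lambda2-\frac{4\lambda}a\ge\frac\lambda4.
\]
This check does not involve $V$. By \eqref{eq:chi}, it fails with probability at most
\[
2^N(4e/\sqrt a)^{N/16}\le e^{-N}\le e^{-z/a^4}.
\]

\medskip\noindent\textbf{Sum over levels.} Let $\delta=2^jr$ with $j\ge0$. List the values of $\lambda$ that occur with this $\delta$ in decreasing order, starting from index $i=0$. The $i$th value is at most $2^{-i}\Lambda(\delta)\le2^{j-i}\Lambda(r)$. By \eqref{eq:conf}, the corresponding level has
\[
z/a^4\ge2^{i+j}(t+2)\ge t+2+2i+2j.
\]
The total failure probability is thus at most $4e^{-t-2}(1-e^{-2})^{-2}\le e^{-t}$. \qed

\section{Proofs for Section \ref{sec:examples} (examples)}\label{app:ex}

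Both classes are star-shaped with center $\Id$ and have $c_1\le2$. By Theorem \ref{thm:main}, it suffices to find the order of $\delta^{\star2}\wedge d^2$, where $\delta^\star=\delta_K(1/m)$. If $K$ contains $M$ points whose pairwise distances lie in $[\rho,c\rho]$, then $\Mloc_K(\delta,c)\ge M$ for all $\delta\le c\rho$ by Lemma \ref{lem:star}. In that case
\begin{equation}\label{eq:pack}
\delta^{\star2}\ge\rho^2\wedge\frac{\log M}m.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:lq}]
The class contains $0$ and $\Id$, so $d^2=n$. Let $\Gamma=nj_\star\tau_{j_\star}^2$. We show that $\Gamma\wedge n\lesssim\delta^{\star2}\lesssim\Gamma$.

\medskip\noindent\textbf{Upper bound.} If $j_\star=n$, the volume bound gives $\delta^{\star2}\lesssim n^2/m=\Gamma$. Otherwise put $j=j_\star+1$, so that $s<j\tau_j^q$. Each row of a matrix in $K$ has fewer than $j$ off-diagonal entries of modulus at least $\tau_j$. The squares of its other off-diagonal entries sum to at most $s\tau_j^{2-q}\le j\tau_j^2$. Put $\eta^2=nj\tau_j^2\le2\Gamma$. Every point of $K$ is then within $\eta$ of one of $\binom nj^n\le e^{m\eta^2}$ coordinate subspaces, each of dimension $nj\le m\eta^2$.

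Let $\delta\ge4c\eta$, and take a $\delta/c$-separated subset of $K$ in a ball of radius $\delta$. The points assigned to one subspace have $\delta/(2c)$-separated projections onto it, and these lie in a ball of radius $\delta$. So there are at most $(1+4c)^{nj}$ of them. Hence $\log\Mloc_K(\delta,c)\lesssim m\eta^2$ for all $\delta\ge4c\eta$, which gives $\delta^\star\lesssim\eta$.

\medskip\noindent\textbf{Lower bound.} If $n<2000$, then $\Gamma\lesssim1/m$ and Lemma \ref{lem:star} suffices. Otherwise put $j=j_\star\wedge\lfloor n/2000\rfloor\asymp j_\star$ and $b=\lfloor n/(2j)\rfloor\ge1000$. Consider the bipartite graphs on $2jb\le n$ vertices whose biadjacency matrix is a $j\times j$ array of $b\times b$ permutation matrices. They are $j$-regular and have $L=j^2b\asymp nj_\star$ edges. There are $(b!)^{j^2}\ge(b/e)^L$ of them. Each is described by a word in $[b]^L$, with one letter per edge, so at most $2^Lb^{L/2}$ share $L/2$ or more edges with a given one. Greedy selection yields
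\[
M\ge\big(\sqrt b/(2e)\big)^L\ge b^{L/4}
\]
graphs, any two of which share fewer than $L/2$ edges. In particular $\log M\gtrsim m\Gamma$.

Marcus, Spielman and Srivastava \cite{MSS} proved that the edges of a $j$-regular bipartite graph with $j\ge2$ can be signed so that the signed adjacency matrix has spectral norm at most $2\sqrt{j-1}$. For $j=1$ every signing has norm $1$. For each selected graph choose a signed adjacency matrix $B$ with $\|B\|_2\le2\sqrt j$, padded with zeros to size $n$. Put $\tau=\frac14(\tau_{j_\star}\wedge j_\star^{-1/2})$. Then $0\preceq\Id/2+\tau B\preceq\Id$. Also $j\tau^q\le s$, either because $j_\star\tau_{j_\star}^q\le s$ or because $j=1$ and $\tau\le1\le s$. So the matrices $\Id/2+\tau B$ belong to $K$. Their squared distances lie in $[2L\tau^2,8L\tau^2]$, and $L\tau^2\asymp\Gamma\wedge n$. Now apply \eqref{eq:pack}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spike}]
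Here $p\kappa^2\le d^2\le2p\kappa^2$. Let $h=sp+s\log(en/s)$.

\medskip\noindent\textbf{Upper bound.} The difference of two members of $K$ has rank at most $2p$ and is supported on a principal block of size $s_1=2s\wedge n$. By \cite[Lemma 3.1]{CP}, for $0<\eta<1$ the $s_1\times s_1$ matrices of rank at most $2p$ and unit Frobenius norm have an $\eta$-net of size at most $(9/\eta)^{2p(2s_1+1)}$. Take $\eta$ to be a small multiple of $1/c$, discretize the norm, and range over the $\binom n{s_1}$ blocks. This gives $\log\Mloc_K(\delta,c)\lesssim h$ for every $\delta$, and so $\delta^{\star2}\lesssim h/m$.

\medskip\noindent\textbf{Lower bound.} We give three families of matrices $B$ with $\Id+B\in K$. In each, the pairwise distances are of order $\kappa\sqrt p$. The first consists of $0$ and $\kappa$ times a coordinate projection of rank $p$. It has $\log M_1=\log2$.

For the second, suppose $s\ge2$, and put $p'=\lceil p/2\rceil$ and $L=p'(s-p')\ge sp/6$. For an absolute constant $C_0$, at least half of the sign matrices $F\in\{\pm1\}^{(s-p')\times p'}$ have $\|F\|_2\le C_0\sqrt s$ \cite[Theorem 5.39]{Ver}. By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most $2^Le^{-L/8}$ sign matrices. We can therefore select $M_2\ge\frac12e^{L/8}$ such matrices $F$ that differ pairwise in more than $L/4$ entries. Let $Q$ be the $n\times p'$ matrix that stacks $\Id_{p'}$, $F/(C_0\sqrt s)$ and zeros, and put $B=\frac\kappa2QQ\T$. Then $\|B\|_2\le\kappa$. One block of $B$ equals $\kappa F/(2C_0\sqrt s)$, so the pairwise distances are $\gtrsim\kappa\sqrt{L/s}\gtrsim\kappa\sqrt p$.

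For the third, put $w=\lfloor s/p\rfloor$, $s_2=pw\in[s/2,s]$ and $b=\lfloor n/s\rfloor$. Take $s_2$ disjoint groups of $b$ coordinates, and split them into $p$ batches of $w$ groups. A word in $[b]^{s_2}$ picks one coordinate from each group. Let $u_i$ be the unit vector proportional to the indicator of the coordinates picked in batch $i$, and put $B=\kappa\sum_iu_iu_i\T$. Greedy selection, as in the previous proof, gives $M_3\ge(\sqrt b/2)^{s_2}$ words that differ pairwise in more than $s_2/2$ places. For two such words,
\[
\|B-B'\|^2=2\kappa^2\sum_i\big(1-\langle u_i,u_i'\rangle^2\big)\ge2\kappa^2\sum_i\big(1-\langle u_i,u_i'\rangle\big)\ge p\kappa^2.
\]

Let $M$ be the size of the largest family. The first two families give $sp\lesssim\log M$. The third gives $s\log b\lesssim s+\log M$. Hence $h\lesssim\log M$, and \eqref{eq:pack} yields $\delta^{\star2}\gtrsim p\kappa^2\wedge(h/m)$.
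\end{proof}

\end{document}
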